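# A SHORT PROOF OF THE WEAK CONVERGENCE OF EMPIRICAL COPULA PROCESSES UNDER CONTINUOUS PARTIAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** For i.i.d. observations with continuous margins, Fermanian, Radulović and Wegkamp (2002) showed that the empirical copula process converges weakly in $\ell^\infty([0,1]^2)$ if the copula has continuous partial derivatives. Segers (2012) gave a direct proof in any dimension, in which the $j$-th partial derivative need only exist and be continuous where $0<u_j<1$.

We give a shorter proof under Segers' condition. Starting from Donsker's theorem, it linearizes Sklar's equation before any margin is inverted. It needs no limit theorem for quantiles, no reduction to uniform margins and no separate estimate near the boundary of the cube.

**Résumé :** Pour des observations i.i.d. à marges continues, nous donnons une démonstration courte de la convergence faible du processus de copule empirique, lorsque la $j$-ième dérivée partielle de la copule existe et est continue sur $\{0<u_j<1\}$ pour tout $j$. Partant du théorème de Donsker, elle linéarise l'équation de Sklar avant toute inversion des marges.

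## 1. Introduction

Let $H$ be a cumulative distribution function (cdf.) on $\mathbb R^p$. We assume throughout that its margins $F_1,\dots,F_p$ are continuous. All cdf.'s are regarded as functions on $\overline{\mathbb R}^p=[-\infty,\infty]^p$, so that
$$F(x)=(F_1(x_1),\dots,F_p(x_p))$$
maps $\overline{\mathbb R}^p$ onto $[0,1]^p$. By Sklar (1959), exactly one cdf. $C$ on $[0,1]^p$ with uniform margins, the *copula* of $H$, satisfies
$$H=C\circ F. \tag{1.1}$$
The empirical copula $C_n$ is found by solving (1.1) for $C$ after replacing $H$ and $F$ by their empirical versions $H_n$ and $F_n$.

The main result of Fermanian, Radulović and Wegkamp (2002, Theorem 4; journal version 2004) says that, for $p=2$ and i.i.d. data, $\sqrt n(C_n-C)$ has a Gaussian weak limit in $\ell^\infty([0,1]^2)$ whenever $C$ has continuous partial derivatives on $[0,1]^2$. See also Gaenssler and Stute (1987), Tsukahara (2005) and Van der Vaart and Wellner (2007). Segers (2012) weakened the hypothesis at the boundary. His proof is the simplest earlier one known to us, and we prove the theorem in his stronger form.

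The usual proofs first invert the empirical margins and then study the fluctuations of the resulting quantiles. We study instead the error
$$\sqrt n\,(H_n-C\circ F_n) \tag{1.2}$$
with which the empirical cdf.'s satisfy (1.1). This expression contains no inverse, and the mean value theorem linearizes it uniformly in $x$. Because the expansion is uniform, we may insert any $x$ we like. Inserting the empirical quantiles turns (1.2) into the empirical copula process, up to a rounding error of at most $p/\sqrt n$.

Section 2 contains the proof, followed by a comparison with earlier arguments and an account of what is borrowed from them. Section 3 applies the same lemma to other estimators of $H$, including smoothed ones. The Appendix recalls the proof of the mapping theorem that we use, so that only Donsker's theorem and the portmanteau theorem are taken for granted.

## 2. Weak convergence of the empirical copula process

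Let $X_1,\dots,X_n$ be independent with cdf. $H$. Denote their empirical cdf. by $H_n$, its margins by $F_{n1},\dots,F_{np}$, and put $F_n(x)=(F_{n1}(x_1),\dots,F_{np}(x_p))$. Generalized inverses are given by $G^-(t)=\inf\{y\in\mathbb R: G(y)\ge t\}\in\overline{\mathbb R}$, and are taken coordinatewise for vectors of margins. The empirical copula and the empirical copula process are
$$C_n=H_n\circ F_n^-,\qquad Z_n=\sqrt n\,(C_n-C).$$
The arrow $\rightsquigarrow$ denotes weak convergence in the sense of Van der Vaart and Wellner (1996).

Our hypothesis is that of Segers (2012):
$$\text{for each } j,\ \partial_jC \text{ exists and is continuous on } V_j=\{u\in[0,1]^p: 0<u_j<1\}. \tag{2.1}$$
It holds in particular if $C$ has continuous partial derivatives on $[0,1]^p$. We put $\partial_jC=0$ outside $V_j$. Since $C$ has uniform margins,
$$|C(u)-C(v)|\le |u-v|\equiv\sum_j|u_j-v_j|,\qquad\text{and hence}\qquad |\partial_jC|\le1. \tag{2.2}$$

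For a bounded function $b$ on $[0,1]^p$, define
$$b_j(u)=b(1,\dots,1,u_j,1,\dots,1),\qquad Lb=b-\sum_{j=1}^p b_j\,\partial_jC .$$
Let $\mathcal B$ be the space of continuous functions $b$ such that each $b_j$ vanishes outside $V_j$, with the supremum norm. Under (2.1),
$$b_j\,\partial_jC\ \text{ is uniformly continuous on } [0,1]^p \text{ for every } b\in\mathcal B. \tag{2.3}$$
Indeed, both factors are continuous at points of $V_j$. At any other point $b_j$ tends to zero while $\partial_jC$ stays bounded. Uniformity follows from compactness.

We use two classical results. The first is Donsker's theorem for the ordinary empirical cdf. (Dudley (1966); *cf.* Van der Vaart and Wellner (1996), Example 2.1.3). It requires no smoothness of $C$.

**Theorem 1.** *We have $\sqrt n(H_n-H)\rightsquigarrow\mathbb B_C\circ F$ in $\ell^\infty(\overline{\mathbb R}^p)$, where $\mathbb B_C$ is a centered Gaussian process on $[0,1]^p$ with continuous paths and covariance $C(u\wedge v)-C(u)C(v)$.*

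The variance of $\mathbb B_C(u)$ is zero when $C(u)\in\{0,1\}$, so we may take all paths of $\mathbb B_C$ in $\mathcal B$. The second result is the extended continuous mapping theorem (Van der Vaart (1998), Theorem 18.11; see the Appendix).

**Theorem 2.** *Let $D$ and $E$ be metric spaces. For $n\ge0$, let $D_n\subset D$ and $g_n:D_n\to E$, with $g_0$ continuous. Suppose that whenever $a_n\in D_n$ tends to $a\in D_0$ along a subsequence, $g_n(a_n)$ tends to $g_0(a)$ along that subsequence. If $W_n$ takes values in $D_n$, $W$ is Borel measurable with values in $D_0$, and $W_n\rightsquigarrow W$, then $g_n(W_n)\rightsquigarrow g_0(W)$.*

The following deterministic lemma linearizes (1.2). We write $x^{(j)}$ for the point obtained from $x$ by setting every coordinate except the $j$-th equal to $+\infty$.

**Lemma 3.** *Assume (2.1). Let $K_n$ be real functions on $\overline{\mathbb R}^p$, with margins $M_n(x)=(K_n(x^{(1)}),\dots,K_n(x^{(p)}))$. Suppose that $r_n(K_n-H)\to b\circ F$ uniformly, where $r_n\to\infty$ and $b\in\mathcal B$. Then*
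$$r_n\{K_n(x)-C(M_n(x))\}=Lb(M_n(x))+o(1),$$
*uniformly over the $x$ with $M_n(x)\in[0,1]^p$, and so over all $x$ if the $K_n$ are cdf.'s.*

*Proof.* Put $s=F(x)$ and $w=M_n(x)$. Every $o(1)$ below is uniform in $x$. By (1.1), the hypothesis at $x$ and at $x^{(j)}$ reads
$$r_n\{K_n(x)-C(s)\}=b(s)+o(1),\qquad r_n(w_j-s_j)=b_j(s)+o(1). \tag{2.4}$$
In particular $|w-s|=o(1)$. Move from $s$ to $w$ one coordinate at a time. The $j$-th segment of this path is either a single point or lies in $V_j$ apart from its endpoints. The mean value theorem therefore gives points $\xi^1,\dots,\xi^p$ on the path such that
$$C(w)-C(s)=\sum_j(w_j-s_j)\,\partial_jC(\xi^j).$$
The points $s,w,\xi^1,\dots,\xi^p$ are within $o(1)$ of each other. Hence
$$
\begin{aligned}
r_n\{K_n(x)-C(w)\}
&=b(s)-\sum_j b_j(s)\,\partial_jC(\xi^j)+o(1) &&\text{by (2.4) and (2.2)}\\
&=b(w)-\sum_j (b_j\,\partial_jC)(\xi^j)+o(1) &&\text{by uniform continuity of } b \text{ and (2.2)}\\
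&=Lb(w)+o(1) &&\text{by (2.3).}\qquad\square
\end{aligned}
$$

The main theorem now follows by substitution.

**Theorem 4.** *Let the observations be i.i.d. with continuous margins, and let their copula satisfy (2.1). Then $Z_n$ converges weakly in $\ell^\infty([0,1]^p)$ to the tight Gaussian process $\mathbb G_C=L\mathbb B_C$.*

*Proof.* As the margins are continuous, we may discard the null event that a tie occurs in some coordinate. Consider any fixed samples without ties for which $\sqrt n(H_n-H)\to b\circ F$ uniformly along a subsequence, with $b\in\mathcal B$. Given $u\in[0,1]^p$, take $x=F_n^-(u)$ and $w=F_n(x)$. Then $H_n(x)=C_n(u)$ and $w_j=\lceil nu_j\rceil/n$, so $|w-u|\le p/n$. Along the subsequence, and uniformly in $u$,
$$
\begin{aligned}
Z_n(u)&=\sqrt n\,\{H_n(x)-C(w)\}+o(1) &&\text{by (2.2)}\\
&=Lb(w)+o(1) &&\text{by Lemma 3}\\
&=Lb(u)+o(1) &&\text{as } Lb \text{ is uniformly continuous.}
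\end{aligned}\tag{2.5}
$$
This is the hypothesis of Theorem 2 for the maps
$$g_n:\sqrt n(H_n-H)\mapsto Z_n,\qquad g_0:b\circ F\mapsto Lb\quad(b\in\mathcal B).$$
Here $g_n$ is well defined because $H_n$ determines $Z_n$, and $g_0$ is well defined and continuous because $F$ is onto and $L$ is a bounded linear map. Theorems 1 and 2 give $Z_n\rightsquigarrow L\mathbb B_C$. The limit is tight and Gaussian, being a continuous linear image of $\mathbb B_C$. $\square$

For $p=2$ the limit is
$$\mathbb G_C(u,v)=\mathbb B_C(u,v)-\partial_1C(u,v)\,\mathbb B_C(u,1)-\partial_2C(u,v)\,\mathbb B_C(1,v).$$
The value assigned to $\partial_jC$ outside $V_j$ is immaterial, since it multiplies zero. Thus Theorem 4 contains the theorem of Fermanian *et al.* (2002). The empirical cdf. of the normalized ranks $F_n(X_i)$ differs from $C_n$ by at most $p/n$ almost surely, so the conclusion holds for that version of the empirical copula too.

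**Remark:** The proof also gives the usual linear representation. Since $F\circ F^-$ is the identity, $a_n\to b\circ F$ implies $L(a_n\circ F^-)\to Lb$. Applying Theorem 2 to the maps $a\mapsto g_n(a)-L(a\circ F^-)$, whose limit is zero, we find under the assumptions of Theorem 4 that
$$\big\|Z_n-L\big(\sqrt n(H_n-H)\circ F^-\big)\big\|_\infty\xrightarrow{P}0 .$$

We now compare this argument with earlier ones, which also rest on Donsker's theorem. Fermanian *et al.* (2002) pass to uniform margins, factor the map $H\mapsto C$ into three maps, and quote the Hadamard differentiability of inversion and of composition. Bücher and Volgushev (2013) carry out that program under (2.1), treating the faces of the cube case by case. The direct proof of Segers (2012, Proposition 3.1) has five steps:

1. Reduce to uniform margins.
2. Remove the random quantiles from the argument of the empirical process, using their uniform consistency and asymptotic equicontinuity.
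3. Apply the mean value theorem to $C$.
4. Replace the quantile processes by empirical processes, using the theorem of Kiefer (1970).
5. Bound the remainder in probability, separately on boundary strips and on their complement.

Only step 3 remains in our proof, at the price of using the extended continuous mapping theorem in place of the ordinary one. Steps 1, 2 and 4 serve to control $F_n^-$. In (2.5) we need to know nothing about $F_n^-$ beyond the counting identity $F_{nj}(F_{nj}^-(t))=\lceil nt\rceil/n$. Step 5 disappears because Lemma 3 evaluates $b_j$ at the mean value point $\xi^j$. Only the oscillation of the product $b_j\,\partial_jC$ then matters, and this product is continuous on the whole cube.

Several ingredients have earlier sources. The linearization of Sklar's equation at a *fixed* $x$ occurs in the proof of Theorem 10 of Fermanian *et al.* (2002). There it identifies the finite dimensional limits, after tightness has been obtained separately in their Lemma 9, and the authors note that this route also leads to their Theorem 4. Our point is that the linearization holds uniformly in $x$, which makes the tightness argument unnecessary. The mean value step is used by Segers (2012), who also observes (2.3) in order to show that $\mathbb G_C$ has continuous paths. Working with arbitrary continuous margins and concluding by Theorem 2 follows Segers (2015). Finally, substituting an inverse into a uniform approximation is the familiar device behind the lemma of Vervaat (1972).

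## 3. Weak convergence of smoothed and other copula processes

Ranks entered the proof only through the bound $|w-u|\le p/n$, and independence only through Theorem 1 and the absence of ties. Let $\widehat H_n$ be any random bounded function on $\overline{\mathbb R}^p$, with vector of margins $\widehat F_n$, and set $\widehat C_n=\widehat H_n\circ\widehat F_n^-$. Case (i) below is known from Bücher and Volgushev (2013) and Segers (2015). Case (ii) allows for kernels that take negative values.

**Theorem 5.** *Let $H$ have continuous margins and a copula satisfying (2.1). Assume that either*

(i) *every realization of $\widehat H_n$ is a cdf., or*

(ii) *the margins of every realization are continuous on $\overline{\mathbb R}$, with value $0$ at $-\infty$ and $1$ at $+\infty$.*

*If $r_n\to\infty$ and $r_n(\widehat H_n-H)\rightsquigarrow\mathbb B\circ F$ in $\ell^\infty(\overline{\mathbb R}^p)$ for a Borel random element $\mathbb B$ of $\mathcal B$, then $r_n(\widehat C_n-C)\rightsquigarrow L\mathbb B$ in $\ell^\infty([0,1]^p)$.*

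*Proof.* Take fixed realizations with $r_n(\widehat H_n-H)\to b\circ F$ uniformly along a subsequence, where $b\in\mathcal B$. Put $x=\widehat F_n^-(u)$ and $w=\widehat F_n(x)$. In case (ii), $w=u$ by continuity. In case (i), $|w_j-u_j|$ is at most the largest jump of the $j$-th margin of $\widehat H_n$. That margin is uniformly within $o(1/r_n)$ of the continuous function $F_j+(b_j\circ F)/r_n$, so its largest jump is $o(1/r_n)$.

In both cases $w\in[0,1]^p$ and $r_n|w-u|\to0$ uniformly in $u$. Hence (2.5) holds for $r_n(\widehat C_n-C)$, with $r_n$ and $\widehat H_n$ in place of $\sqrt n$ and $H_n$, and Theorem 2 applies. $\square$

For example, let $\widehat H_n$ be $H_n$ smoothed by an integrable kernel with integral one, so that (ii) holds. If (2.1) holds and $\sqrt n\,\|\widehat H_n-H_n\|_\infty\to0$ in probability, Theorems 1 and 5 give $\sqrt n(\widehat C_n-C)\rightsquigarrow\mathbb G_C$. The assumed closeness of $\widehat H_n$ to $H_n$ is the conclusion of Lemma 7 of Fermanian *et al.* (2002). Their Theorem 10 therefore follows from that lemma without the equicontinuity estimates of their Lemma 9.

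## Appendix

For completeness we recall the textbook argument for Theorem 2. It uses the portmanteau theorem (Van der Vaart and Wellner (1996), Theorem 1.3.4): for Borel measurable $W$, we have $W_n\rightsquigarrow W$ if and only if $\limsup_n\mathbb P^*\{W_n\in A\}\le\mathbb P\{W\in A\}$ for every closed set $A$.

*Proof of Theorem 2.* Let $A\subset E$ be closed, and let $A_m$ be the closure of $\bigcup_{n\ge m}g_n^{-1}(A)$ in $D$. A point $a\in D_0$ that belongs to every $A_m$ is a limit, along a subsequence, of points $a_n\in D_n$ with $g_n(a_n)\in A$. Hence $g_0(a)\in A$. For every $m\ge1$,
$$\limsup_n\mathbb P^*\{g_n(W_n)\in A\}\le\limsup_n\mathbb P^*\{W_n\in A_m\}\le\mathbb P\{W\in A_m\}.$$
As $m\to\infty$, the right side decreases to $\mathbb P\{W\in\bigcap_mA_m\}\le\mathbb P\{g_0(W)\in A\}$. $\square$
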